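# Figures of merit for homodyne calibration of a photocounter

Claude

*Autonomous unpublished manuscript*

**Résumé.** On calibre un photocompteur à l'aide de faisceaux jumeaux et d'un tomographe homodyne. Pour un tomographe sans bruit, nous caractérisons les facteurs de mérite bornés que l'on peut estimer uniformément en le compteur et en les faisceaux. Pour ce même tomographe et des faisceaux thermiques, nous déterminons l'ordre du risque minimax pour la probabilité d'un comptage exact et pour celle d'un surcomptage.

**Abstract.** A photocounter can be calibrated by sending one half of a twin beam into it and the other half into a homodyne tomographer. The true photon number is then a missing datum. We ask which figures of merit, that is expectations of a bounded function of the reading and the true number, can be estimated at a speed that depends neither on the counter nor on the beam. For a noiseless tomographer we give a necessary and sufficient condition. It rests on an exact formula for the limiting minimax risk, over all states, for the expectation of a bounded function of the photon number. In particular, the probability of a set of photon numbers is uniformly estimable if and only if the set or its complement is a finite union of lacunary sequences. The quadratic risk is then $O(\ln n/n)$, which is sharp for the powers of two. Still without noise, and with a thermal twin beam of mean photon number $N$, the minimax risk is of order $1/n$ for the probability of a correct count and $\min(1,(1+N)^{1/3}/n)$ for that of an overcount. With any fixed Gaussian noise, only finite and cofinite sets remain uniformly estimable.

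*Mathematics Subject Classification.* 62G05, 62C20, 81V80.

*Keywords.* Quantum calibration, homodyne tomography, pattern functions, linear functionals, lacunary sets.

## 1. Introduction

A quantum measurement cannot be checked by inspecting the system beforehand, since the inspection is itself a measurement. One remedy is to prepare an entangled pair, and to give one half to the apparatus under test and the other to a trusted one. This leaves a classical statistical problem, in which the value that the apparatus ought to have displayed is never observed.

For a photocounter, this scheme was proposed by D'Ariano, Maccone and Lo Presti [7], with a twin beam as the pair and a homodyne tomographer as the trusted apparatus. Kahn [12] formulated it as a missing data problem. Each pulse contains a hidden number $K$ of photons. We see the reading $I$ of the counter, and a real number $X$ whose density is the square of the $K$-th Hermite function.

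Kahn estimates the whole conditional law of $I$ given $K$, with error bars that grow as the beam spreads over more photon numbers. A counter is often summarized by a few numbers, though, such as the probability that it is right or the probability that it overcounts. If $K$ were observed, each of these would be estimated with risk at most $1/n$ from $n$ pulses, however bright the beam. For which figures of merit does a guarantee independent of the beam survive when $K$ is replaced by $X$?

Earlier work on homodyne data starts from the pattern functions [5, 13], which estimate single entries of the density matrix without bias. Physicists noticed that the error on a diagonal entry stays bounded as the photon number grows [6, 13]. Consistency for the whole state was proved in [1], and minimax rates for the Wigner function on smoothness classes in [4]. More recent guarantees for observables assume a photon cutoff [10] or moment bounds [3], or hold on the states controlled by a reference state [11]. The result closest to ours comes from operator theory. Esmeral and Maximenko [9] proved that the averages of bounded functions against the densities $r^ke^{-r}/k!$ are dense among the bounded sequences that are uniformly continuous in $\sqrt k$. These densities describe heterodyne detection. Unlike the homodyne densities, they have no interference fringes.

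In this paper we answer the question for a noiseless tomographer. Up to a function of the true photon number alone, the figure of merit must vary slowly with the logarithm of that number, except at boundedly many points per octave. The exceptional points are a gift of the fringes, and disappear with any amount of noise.

Section 2 states the problem, together with its counterpart in state tomography. Section 3 collects the bounds we need on Hermite functions and pattern functions.

Section 4 contains the criterion (Theorems 4.2 and 4.3). It ends with the effect of noise.

Section 5 deals with the probability of a set of photon numbers. Either no estimator beats the constant $1/2$ in the worst case, or the risk is $O(\ln n/n)$.

Section 6 gives the order of the minimax risk, for thermal beams, for the probability that the counting error lies in a tolerance interval. Correct counts and overcounts are the two extreme cases.

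The appendix recalls the physical origin of the model. No proof relies on it.

## 2. The mathematical problem

Let $(\psi_k)_{k\in\mathbb N}$ be the Fock basis, that is the normalized Hermite functions. We write
$$y_k=\psi_k^2,\qquad \nu_k=2k+1,\qquad q_k(x)=\nu_k-x^2,$$
so that $\psi_k''+q_k\psi_k=0$. For a summable sequence $a$ and a function $F$, put
$$p_a=\sum_k a_ky_k,\qquad \mathbf T^*F(k)=\int Fy_k .$$
The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

A *twin beam* is a known probability $(b_k^2)$ on $\mathbb N$. It is *thermal* if $b_k^2=(1-\xi)\xi^k$, and its mean is then $N=\xi/(1-\xi)$. A *photocounter* $P$ is an unknown family of probabilities $(P_i^k)_{i\in\mathbb N}$, one for each $k$. We draw $K$ with law $(b_k^2)$. Given $K=k$, we draw independently $I$ with law $P^k$ and $X$ with density $y_k$. We observe $n$ independent copies of $(I,X)$, whose density is
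$$p(i,x)=\sum_k b_k^2P_i^k\,y_k(x).\tag{1}$$

A *figure of merit* is $\theta_\ell=\mathbb E[\ell(I,K)]$, where $\ell$ is a bounded real function on $\mathbb N^2$. The minimax risks are
$$R_n(\ell,b)=\inf_{\hat\theta}\sup_P\mathbb E\big[(\hat\theta-\theta_\ell)^2\big],\qquad R_n(\ell)=\sup_bR_n(\ell,b).$$
The estimator may depend on $b$. We want to know when $R_n(\ell)\to0$.

The same question arises without a counter. Let $g$ be a bounded real sequence, and let $X_1,\dots,X_n$ have density $p_\mu$ for an unknown probability $\mu$ on $\mathbb N$. Put
$$r_n(g)=\inf_{\hat\theta}\sup_\mu\mathbb E\Big[\Big(\hat\theta-\sum_kg(k)\mu_k\Big)^2\Big].$$
This is also the minimax risk for $\sum_kg(k)\rho_{k,k}$ in homodyne tomography, over all density operators $\rho$. Indeed, the data then have density $\pi^{-1}\sum_{j,k}\rho_{j,k}\psi_j(x)\psi_k(x)e^{-i(j-k)\phi}$ on $\mathbb R\times[0,\pi)$. For diagonal $\rho$ the phase carries no information. For any $\rho$, the quadrature multiplied by an independent random sign has density $\sum_k\rho_{k,k}y_k$.

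Our estimators are empirical means of $F_I(X)$, for suitable functions $F_i$. Their risk is at most
$$\sup_i\|\mathbf T^*F_i-\ell(i,\cdot)\|_\infty^2+\frac1n\sum_kb_k^2\,\sup_i\mathbf T^*(F_i^2)(k).\tag{2}$$
The same bound holds for $r_n$, with a single function $F$. As usual for linear functionals on convex sets [8], the lower bounds use two hypotheses.

**Lemma 2.1: Le Cam's bound** ([16], Chapter 2). *Suppose that two values of the parameter give densities $p_+$ and $p_-$, and values of the target at distance $\Delta$. Then the minimax quadratic risk from $n$ observations is at least*
$$\frac{\Delta^2}4\Big(1-\frac n2\|p_+-p_-\|_1\Big).$$
*It is at least $\Delta^2/8$ if*
$$\chi^2(p_+,p_-):=\int\frac{(p_+-p_-)^2}{p_++p_-}\le\frac1{4n}.$$

## 3. Hermite functions and pattern functions

We first recall some classical formulas. We then prove the bounds on the pattern functions in the uniform form that we need.

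### 3.1 Classical formulas

The relations $\psi_k'=x\psi_k-\sqrt{2k+2}\,\psi_{k+1}=-x\psi_k+\sqrt{2k}\,\psi_{k-1}$ give
$$xy_k'=ky_{k-1}-(k+1)y_{k+1},\qquad (y_k+y_{k+1})'=2x(y_k-y_{k+1}).\tag{3}$$
They also give $\int x^2y_k=\nu_k/2$ and $\|y_k'\|_1\le\sqrt{2\nu_k}$.

The Fourier transform of $y_k$ is $\lambda_k(t^2/2)$, where $\lambda_k(u)=e^{-u/2}L_k(u)$ and $L_k$ is the Laguerre polynomial. The $\lambda_k$ are orthonormal in $L^2(0,\infty)$, with $\lambda_k(0)=1$ and $\int_0^\infty\lambda_k=2(-1)^k$. They satisfy [15]
$$u\lambda_k=(2k+1)\lambda_k-(k+1)\lambda_{k+1}-k\lambda_{k-1},\qquad 2(u\lambda_k)'=(k+1)\lambda_{k+1}+\lambda_k-k\lambda_{k-1}.\tag{4}$$
If $\mu$ is geometric with mean $N$, their generating function shows that $p_\mu$ is the centred Gaussian density of variance $N+\frac12$.

We also use the bounds of Askey and Wainger [2], in the form given in [14]:
$$y_k(x)\le C\big(|q_k(x)|+\nu_k^{1/3}\big)^{-1/2}\ \text{ if }x^2\le2\nu_k,\qquad y_k(x)\le Ce^{-cx^2}\ \text{ otherwise}.\tag{5}$$
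Integrate the first one in the variable $x^2$. For any interval $\mathcal I$ and any $r>0$, we get
$$\int_{x^2\in\mathcal I\cap[0,2\nu_k]}y_k\le C\sqrt{|\mathcal I|/\nu_k},\qquad\text{and so}\qquad\int_{|x|\le r}y_k\le\frac{Cr}{\sqrt{\nu_k}}.\tag{6}$$

The next lemma is an instance of Sonin's method [15]. Put $\zeta_k(x)=\int_0^x\sqrt{q_k}$.

**Lemma 3.1.** *Every real solution of $v''+q_kv=0$ satisfies*
$$\sqrt{q_k}\,v^2\le\mathcal E(v):=\nu_k^{1/2}v(0)^2+\nu_k^{-1/2}v'(0)^2\qquad\text{for }x^2<\nu_k.\tag{7}$$
*For fixed $\delta>0$ and $k\to\infty$, uniformly on $x^2\le(1-\delta)\nu_k$,*
$$y_k=\frac{1+(-1)^k\cos2\zeta_k+o(1)}{\pi\sqrt{q_k}}.\tag{8}$$

*Proof.* By symmetry, take $x\ge0$. View $U=q_k^{1/4}v$ as a function of $\zeta_k$. Then
$$\ddot U+(1+V)U=0,\qquad V=\frac1{2q_k^2}+\frac{5x^2}{4q_k^3}.$$
As $V$ is positive and increasing, $U^2+\dot U^2/(1+V)$ is nonincreasing. Its initial value is at most $\mathcal E(v)$, which gives (7).

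For $v=\psi_k$, one of $U(0)$ and $\dot U(0)$ vanishes by parity. We have $\psi_{2j}(0)^2=\pi^{-1/2}4^{-j}\binom{2j}j$ and $\psi_k'(0)^2=2k\psi_{k-1}(0)^2$, so that $\mathcal E(\psi_k)\to2/\pi$. On the stated range, $V=O(\nu_k^{-2})$ and $\zeta_k\le\nu_k$. Variation of constants gives $U=U(0)\cos\zeta_k+\dot U(0)\sin\zeta_k+O(1/\nu_k)$, and (8) follows. ∎

Integrating the cosine in (8) by parts, we recover the usual arcsine limit. If $X$ has density $y_k$, then $X/\sqrt{\nu_k}$ converges in law to the cosine of a uniform angle.

### 3.2 Pattern functions

Let $Hy(x)=\mathrm{p.v.}\int y(s)(x-s)^{-1}\,ds$ be the Hilbert transform, and put
$$w_k=Hy_k,\qquad f_k=w_k'.$$
The $f_k$ are the diagonal pattern functions, written $f_{k,k}$ in [12]. The factorization $w_k=\psi_k\varphi_k$ used below is that of [13].

**Lemma 3.2.** *We have $\int f_ky_j=\delta_{j,k}$, and*
$$f_k+f_{k+1}=2x(w_k-w_{k+1}),\qquad\sum_{j<k}f_j=1-xw_k-\tfrac12f_k.\tag{9}$$
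*Moreover $\|f_k\|_\infty^2\le20$, and*
$$|w_k|\le C\big(|q_k|+\nu_k^{1/3}\big)^{-1/2},\qquad|f_k|\le C\min\Big(1,\frac{\nu_k}{x^2}\Big),\qquad|f_k'|\le C\sqrt{\nu_k}.\tag{10}$$

*Proof.* The Fourier transform of $f_k$ is $\pi|t|\lambda_k(t^2/2)$. Hence $\int f_ky_j=\int_0^\infty\lambda_k\lambda_j=\delta_{j,k}$. It also follows that $f_k(0)=2(-1)^k$ and that $f_k$ vanishes at infinity.

Since $H(xy)=xHy-\int y$, applying $H$ to (3) gives the first identity in (9), and
$$xf_k=kw_{k-1}-(k+1)w_{k+1}.\tag{11}$$
The second identity in (9) follows by induction from $f_0=2-2xw_0$, which is the transform of $y_0'=-2xy_0$.

We now drop the index $k$. A product of two solutions of $v''+qv=0$ solves
$$y'''+4qy'-4xy=0.\tag{12}$$
So does $w$, because $H(x^2y')=x^2w'+1$ and $H(xy)=xw-1$. Let $\varphi$ be the solution of parity opposite to that of $\psi$, normalized by $\psi\varphi'-\psi'\varphi=2$. Then $w$ and $\psi\varphi$ are odd solutions of (12) with the same derivative at $0$, so they are equal. Therefore
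$$f=2+2\psi'\varphi,\qquad f^2=4+2wf'+4qw^2.$$
As $\mathcal E(\psi)\mathcal E(\varphi)=4$, (7) gives $qw^2\le4$. Where $|f|$ is maximal we have $f'=0$, so $f^2\le20$.

The function $\psi'^2+q\psi^2$ has derivative $-2x\psi^2$ and vanishes at infinity, so it is nonnegative. Where $q<0$, this gives $|q|w^2\le\psi'^2\varphi^2=(f-2)^2/4$. Thus $|q|w^2\le C$ everywhere. The set $\{x\ge0:|q|\le\nu^{1/3}\}$ is an interval of length at most $2\nu^{-1/6}$, and $w'$ is bounded. So $|w|\le C\nu^{-1/6}$ there, which proves the first bound in (10).

The second bound follows from the first and (11) when $x^2\ge6\nu$, and from $f^2\le20$ otherwise. Finally, (12) now gives $|f''|\le C\nu$. We conclude with Landau's inequality $\|f'\|_\infty^2\le4\|f\|_\infty\|f''\|_\infty$. ∎

## 4. Uniformly estimable figures of merit

We state the criterion first. The lower bounds come from the disappearance of fringes in mixtures. For the upper bounds, we treat sparse sequences and slowly varying sequences separately.

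### 4.1 The criterion

**Definition 4.1.** For $s\in\mathbb R$ and an integer $m\ge1$, the *window* $J_{s,m}$ is $\{k:|\ln\nu_k-s|\le1/m\}$. For a bounded sequence $g$, let
$$\omega_m(g)=\sup_s\ \min_{|E|\le m}\ \operatorname{osc}\big(g,\,J_{s,m}\setminus E\big),\qquad\omega(g)=\lim_{m\to\infty}\omega_m(g).$$
Here osc is the maximum minus the minimum, and is $0$ on the empty set. The limit exists because $\omega_m$ is nonincreasing in $m$.

**Theorem 4.2.** *For every bounded sequence $g$, the risk $r_n(g)$ decreases to $\omega(g)^2/4$.*

**Theorem 4.3.** *For a bounded $\ell$, let*
$$\Omega(\ell)=\lim_{m\to\infty}\ \sup_{i,j}\ \omega_m\big(\ell(i,\cdot)-\ell(j,\cdot)\big).$$
*Then*
$$\frac{\Omega(\ell)^2}{16}\le\lim_nR_n(\ell)\le\frac{\Omega(\ell)^2}4.$$
*In particular, $R_n(\ell)\to0$ if and only if $\Omega(\ell)=0$.*

*If $\ell(i,k)=h(k-i)$ for a bounded $h$ on $\mathbb Z$, then*
$$\lim_nR_n(\ell)=\frac14\Big(\limsup_{|e|\to\infty}h(e)-\liminf_{|e|\to\infty}h(e)\Big)^2.\tag{13}$$
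*This last limit is unchanged if the supremum defining $R_n(\ell)$ is restricted to thermal beams.*

**Remarks:**

- Only differences of rows of $\ell$ matter, because the law of $K$ is known.
- The probability of a correct count satisfies the criterion. So does the mean of any bounded, uniformly continuous function of $\ln\frac{1+I}{1+K}$. For the probability of an overcount, or of an odd error, $R_n(\ell)=1/4$ for every $n$.
- The class $\{\omega(g)=0\}$ and the heterodyne class of [9] are not comparable. The sequence $\cos\sqrt k$ belongs only to the latter, and the indicator of the powers of two only to the former.

### 4.2 Mixtures lose their fringes

Let $\alpha_s(x)=\pi^{-1}(e^s-x^2)^{-1/2}\mathbf 1_{x^2<e^s}$ be the arcsine density. For a finite set $B$, write $\bar y_B=|B|^{-1}\sum_{k\in B}y_k$.

**Lemma 4.4.** *There is a sequence $\epsilon_m\to0$ such that $\|\bar y_B-\alpha_s\|_1\le\epsilon_m$ whenever $B\subset J_{s,m}$ and $|B|\ge m/2$.*

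*Proof.* All limits are for $m\to\infty$, uniformly in $s$ and $B$. Since the window has at least $m/2$ points, $s\to\infty$. Fix $\delta>0$ and let $\mathcal D=\{x^2\le(1-2\delta)e^s\}$. By (8), on $\mathcal D$,
$$\bar y_B=\alpha_s\,(1+\Sigma+o(1)),\qquad\Sigma=\frac1{|B|}\sum_{k\in B}(-1)^k\cos2\zeta_k.$$
Let $k\ne l$ be in $B$. The derivatives $\sqrt{q_k}\pm\sqrt{q_l}$ of $\zeta_k\pm\zeta_l$ are monotone on each half of $\mathcal D$, and their product is $2(k-l)$. So both are at least $c|k-l|e^{-s/2}$ in absolute value. Integration by parts gives
$$\Big|\int_{\mathcal D}\cos2\zeta_k\cos2\zeta_l\Big|\le\frac{Ce^{s/2}}{|k-l|}.$$
As $\alpha_s\le C_\delta e^{-s/2}$ on $\mathcal D$, we obtain
$$\int_{\mathcal D}\alpha_s\Sigma^2\le C_\delta\frac{1+\ln|B|}{|B|}\to0.$$
Hence $\int_{\mathcal D}|\bar y_B-\alpha_s|\to0$. Both functions are probability densities, and $\alpha_s$ has mass $O(\sqrt\delta)$ outside $\mathcal D$. Since $\delta$ is arbitrary, the lemma follows. ∎

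### 4.3 Construction of the estimators

Call $A\subset\mathbb N$ *$d$-thin* if it has at most $d$ points in each octave $\{k:t\le\nu_k<2t\}$, and *thin* if this holds for some $d$. Call it *lacunary with ratio $\tau>1$* if $\nu_l\ge\tau\nu_k$ for all $k<l$ in $A$. The thin sets are exactly the finite unions of lacunary sets. For $z\ge1$, put
$$\Lambda_A(z)=\sup_{t\ge1}\#\{k\in A:t\le\nu_k\le zt\}.$$
If $A$ is $d$-thin, then $\Lambda_A(z)\le Cd\ln(2z)$.

The series $\sum_{k\in A}g(k)f_k$ need not converge, since $f_k(0)=\pm2$. We therefore remove the centre of each pattern function.

**Lemma 4.5.** *Let $A$ be $d$-thin, let $g$ be supported on $A$ with $|g|\le1$, and let $0<\epsilon\le\frac12$. Then*
$$F=\sum_{k\in A}g(k)F_k,\qquad\text{with}\quad F_k=f_k\mathbf 1_{x^2>\epsilon^2\nu_k},$$
*satisfies*
$$\|\mathbf T^*F-g\|_\infty\le C_d\sqrt\epsilon,\qquad\|\mathbf T^*(F^2)\|_\infty\le C_d\big(1+\Lambda_A(\epsilon^{-2})\big).$$

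*Proof.* Fix $j$, work in $L^2(y_j\,dx)$, and put $t_k=\sqrt{\nu_k/\nu_j}$.

If $t_k<1$, then (10) and (6), used on dyadic shells, give
$$\|F_k\|^2\le C\int\min(1,\nu_k/x^2)^2y_j\le Ct_k.$$
If $t_k>1/\epsilon$, Chebyshev's inequality gives $\|F_k\|^2\le C(\epsilon t_k)^{-2}$. By thinness, the norms of all these terms add up to at most $C_d$. In particular, the series converges in $L^2(y_j\,dx)$.

At most $\Lambda_A(\epsilon^{-2})$ terms remain. Take two of them, with $j\le k\le l$. By (10), the region $x^2>\nu_l/2$ contributes at most $C\nu_k/\nu_l$ to $\langle F_k,F_l\rangle$. On the two intervals where $\epsilon^2\nu_l<x^2\le\nu_l/2$, we have $|w_l|\le C\nu_l^{-1/2}$, and we integrate $f_l=w_l'$ by parts. Altogether,
$$|\langle F_k,F_l\rangle|\le C\frac{\nu_k}{\nu_l}+\frac C{\sqrt{\nu_l}}\big(\|f_ky_j\|_\infty+\|(f_ky_j)'\|_1\big)\le C\sqrt{\frac{\nu_k}{\nu_l}}.$$
Each row of this Gram matrix thus has absolute sum at most $C_d$. This proves the second claim.

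For the first claim, biorthogonality gives
$$\mathbf T^*F(j)-g(j)=-\sum_{k\in A}g(k)\int_{x^2\le\epsilon^2\nu_k}f_ky_j.$$
In absolute value, each integral is at most $C\epsilon t_k$ by (6). Integrating by parts, it is also at most $C\nu_k^{-1/2}(\|y_j\|_\infty+\|y_j'\|_1)\le C/t_k$. Finally, $\sum_{k\in A}\min(\epsilon t_k,1/t_k)\le C_d\sqrt\epsilon$. ∎

Slowly varying sequences are reached by deconvolving the arcsine law. We use Wiener's division argument, as is done in [9] for the heat kernel.

**Lemma 4.6.** *Let $\sigma:\mathbb R\to[-1,1]$ be $L$-Lipschitz, and let $\epsilon>0$. There is a function $F$ with $\|F\|_\infty\le C_{L,\epsilon}$ and $|\mathbf T^*F(k)-\sigma(\ln\nu_k)|\le\epsilon$ for all $k$.*

*Proof.* Let $Z$ be the logarithm of the squared cosine of a uniform angle. Its characteristic function is $\Gamma(\frac12+it)/(\sqrt\pi\,\Gamma(1+it))$, which is smooth and has no real zero.

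Choose a real Schwartz function $\kappa$ with compactly supported Fourier transform, such that $\int\kappa=1$ and $L\int|t\kappa(t)|\,dt\le\epsilon/2$. Dividing Fourier transforms gives a real Schwartz function $\kappa_1$ with $\mathbb E[\kappa_1(s+Z)]=\kappa(s)$. Put $\Phi=\kappa_1*\sigma$. Its supremum norm and Lipschitz constant are at most $C_{L,\epsilon}$. Moreover $\mathbb E[\Phi(s+Z)]=\kappa*\sigma(s)$ is within $\epsilon/2$ of $\sigma(s)$.

Let $F_0(x)=\Phi(\ln x^2)$. Under $y_k$, the variable $\ln(X^2/\nu_k)$ converges in law to $Z$. This convergence is uniform over test functions with a given bound and Lipschitz constant. So there is $k_0=k_0(L,\epsilon)$ such that $F_0$ has the required accuracy for $k\ge k_0$. We then take
$$F=F_0+\sum_{k<k_0}\big(\sigma(\ln\nu_k)-\mathbf T^*F_0(k)\big)f_k.\qquad∎$$

**Proposition 4.7.** *Let $|g|\le1$, $m\ge1$ and $\epsilon>0$. There is a function $F$ with*
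$$\|\mathbf T^*F-g\|_\infty\le\tfrac12\omega_m(g)+\epsilon,\qquad\|\mathbf T^*(F^2)\|_\infty\le C_{m,\epsilon}.$$

*Proof.* For each $r\in\mathbb Z$, choose $E_r\subset J_{r/m,m}$ attaining the minimum in Definition 4.1. Let $\sigma(r/m)$ be the midpoint of the range of $g$ on $J_{r/m,m}\setminus E_r$, or $0$ if this set is empty. Interpolate linearly, so that $\sigma$ is $2m$-Lipschitz.

The set $E=\bigcup_rE_r$ is $4m^2$-thin. If $k\notin E$ and $r/m\le\ln\nu_k\le(r+1)/m$, then $k$ lies in both of the corresponding windows. Hence $|g(k)-\sigma(\ln\nu_k)|\le\omega_m(g)/2$.

Apply Lemma 4.6 to $\sigma$. Apply Lemma 4.5 to half of $(g(k)-\sigma(\ln\nu_k))\mathbf 1_E(k)$, and double the result. With small enough parameters, the sum of the two functions has the required properties. ∎

### 4.4 Proof of the criterion

*Proof of Theorem 4.2.* The risk is nonincreasing in $n$. After scaling $g$, Proposition 4.7 and (2) show that its limit is at most $(\omega_m(g)/2+\epsilon)^2$, for all $m$ and $\epsilon$.

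Conversely, let $0<\omega'<\omega(g)$ and let $m$ be even. In some window, the oscillation exceeds $\omega'$ after deleting any $m$ points. Let $B_+$ consist of $m/2$ points of this window where $g$ is largest, and $B_-$ of $m/2$ other points where it is smallest. Then
$$\min_{B_+}g-\max_{B_-}g>\omega',\qquad\|\bar y_{B_+}-\bar y_{B_-}\|_1\le2\epsilon_m,\tag{14}$$
the second bound by Lemma 4.4. Lemma 2.1 gives $r_n(g)\ge\frac14\omega'^2(1-n\epsilon_m)$. We let $m\to\infty$ and then $\omega'\to\omega(g)$. ∎

*Proof of Theorem 4.3.* For the upper bound, apply Proposition 4.7, after scaling, to each $\ell(i,\cdot)-\ell(0,\cdot)$. Then use (2), and add the known number $\sum_kb_k^2\ell(0,k)$ to the estimator.

For the lower bound, let $0<\omega'<\Omega(\ell)$ and let $m$ be even. There are $i\ne j$ and sets $B_\pm$ satisfying (14) for $g=\ell(i,\cdot)-\ell(j,\cdot)$. Take $(b_k^2)$ uniform on $B_+\cup B_-$. Let one counter answer $i$ on $B_+$ and $j$ on $B_-$, and let the other do the opposite. Their figures of merit differ by more than $\omega'/2$. Their densities (1) are within $2\epsilon_m$ in $L^1$. We conclude as before.

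We turn to (13). Let $h^+$ and $h^-$ be the upper and lower limits, $\bar h$ their midpoint, and $\epsilon>0$. Choose $L$ such that $|h(e)-\bar h|\le(h^+-h^-)/2+\epsilon$ for $|e|>L$. The functions
$$F_i=\bar h+\sum_{|k-i|\le L}\big(h(k-i)-\bar h\big)f_k$$
are uniformly bounded, so (2) gives the upper bound.

For the lower bound, choose sets $B_\pm\subset\mathbb Z$ of $m$ points each, on which $h$ is within $\epsilon$ of $h^\pm$. Let the counter $P_\pm$ answer $\max(K-e,0)$, with $e$ uniform on $B_\pm$. Take a thermal beam and let $\xi\to1$. Every finite set of values of $K$ or $I$ then has vanishing probability. So the figure of merit of $P_\pm$ tends to the mean of $h$ on $B_\pm$. For all but finitely many $i$,
$$p_\pm(i,\cdot)=\frac{b_i^2}m\sum_{e\in B_\pm}\xi^ey_{i+e},\qquad i+B_\pm\subset J_{\ln\nu_i,m}.$$
By Lemma 4.4, $\limsup_{\xi\to1}\|p_+-p_-\|_1\le2\epsilon_m$. Apply Lemma 2.1 with $n$ fixed, then let $m\to\infty$ and $\epsilon\to0$. ∎

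### 4.5 Noisy observations

A tomographer of efficiency $\eta\in(0,1)$ adds to $X$, after rescaling, an independent Gaussian variable of variance $(1-\eta)/(2\eta)$. Let $\gamma$ be its density. Let $\omega^0(g)$ be defined like $\omega(g)$, but with $E$ empty.

**Theorem 4.8.** *For any fixed $\eta\in(0,1)$ and any bounded $g$, the noisy risk $r_n(g)$ decreases to $\omega^0(g)^2/4$. In particular, $r_n(\mathbf 1_A)\to0$ if and only if $A$ is finite or cofinite. For $\ell=\mathbf 1_{i=k}$, the noisy risk $R_n(\ell)$ equals $1/4$ for every $n$, even if only thermal beams are allowed.*

*Proof.* We first show that $\|(y_k-y_l)*\gamma\|_1\to0$ as $m\to\infty$, uniformly in $s$ and in $k\ne l$ belonging to $J_{s,m}$. Again $s\to\infty$. With $\mathcal D$ as in Lemma 4.4, put $\varrho=\mathbf 1_{\mathcal D}\,\alpha_s/(2\sqrt{q_k})$. In the sense of measures,
$$\mathbf 1_{\mathcal D}\,\alpha_s\cos2\zeta_k=(\varrho\sin2\zeta_k)'-\varrho'\sin2\zeta_k.$$
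Here $\|\varrho\|_1\le C_\delta e^{-s/2}$, and $\varrho'$ has total mass at most $C_\delta e^{-s}$. So the convolution of the left-hand side with $\gamma$ tends to $0$ in $L^1$, and its integral tends to $0$ too. By (8), $y_k$ therefore has mass $O(\sqrt\delta)+o(1)$ outside $\mathcal D$, and $\|(y_k-\alpha_s)*\gamma\|_1\le O(\sqrt\delta)+o(1)$. This proves the claim.

The lower bound on $r_n(g)$ follows from Lemma 2.1 with two Dirac masses. For $\ell=\mathbf 1_{i=k}$, compare the counters $I=K$ and $I=K+1$. Their figures of merit are $1$ and $0$. By the claim, the $L^1$ distance between their densities vanishes as $\xi\to1$. The constant estimator $1/2$ attains the resulting bound $1/4$.

For the upper bound on $r_n(g)$, repeat Proposition 4.7 with all $E_r$ empty, so that only Lemma 4.6 is needed. The noise does not change the arcsine limit. In the final correction, replace each $f_k$, $k<k_0$, by the bounded function with Fourier transform $\hat f_k\mathbf 1_{|t|\le T}/\hat\gamma$. Its convolution with $\gamma$ tends uniformly to $f_k$ as $T\to\infty$. ∎

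From now on there is no noise.

## 5. Probability of a set of photon numbers

For indicator functions, the criterion becomes a dichotomy, and it comes with a rate.

**Theorem 5.1.** *Let $A\subset\mathbb N$ be nonempty.*

1. *If neither $A$ nor its complement is thin, then $r_n(\mathbf 1_A)=1/4$ for every $n$.*
2. *If $A$ is $d$-thin, then $r_n(\mathbf 1_A)\le C_d\,\Lambda_A(n)/n\le C_d\ln(2n)/n$.*
3. *If $A$ is lacunary with ratio $\tau$, then $r_n(\mathbf 1_A)\ge c_\tau\,\Lambda_A(n)/n$.*

**Remarks:**

- A set and its complement have the same risk.
- The risk is of order $\ln n/n$ for $\{2^j\}$, and of order $\ln\ln n/n$ for $\{2^{2^j}\}$.
- The third statement does not extend to all thin sets. By (9) and (10),
$$|f_{2^j}+f_{2^j+1}|\le C\min\big(2^{-j/2}|x|,\,2^j/x^2\big).$$
So the set $\{2^j,2^j+1:j\ge1\}$ has a bounded unbiased estimator, and risk $O(1/n)$. We do not determine the exact order for every thin set.

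*Proof.* **Statement 1.** By Theorem 4.2, it is enough to show that $\omega(\mathbf 1_A)=1$, since the constant estimator $1/2$ has risk at most $1/4$. Otherwise $\omega_m(\mathbf 1_A)=0$ for some $m$. Each window $J_{r/m,m}$ then contains at most $m$ points of $A$, or at most $m$ points of its complement. For large $r$, consecutive windows share more than $2m$ points. So the same alternative holds for all large $r$, and one of the two sets is thin.

**Statement 2.** Use Lemma 4.5 with $\epsilon=1/(2n)$, and note that $1+\Lambda_A(4n^2)\le C_d\Lambda_A(n)$.

**Statement 3.** Constants may now depend on $\tau$. Mixtures of one point in $A$ and one point outside give $r_n\ge c/n$. We may therefore assume that $\Lambda_A(n)$ is large. There are then $S\ge1$ and points $k_1<\dots<k_m$ of $A$, with $m\ge\Lambda_A(n)/2$, such that $C_0S\le k_j\le nS$. Here $C_0$ is a large constant.

The idea is to perturb the law near each $k_j$ with alternating signs, so that the effect on the density concentrates on $|x|\lesssim\sqrt S$. Put $M_j=\sqrt{k_j/S}$, and
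$$z_k^j=\frac{(-1)^{k-k_j}}{k_j}\Big(1-\frac{|k-k_j|}{M_j}\Big)_+,\qquad G_j=\sum_kz_k^j\lambda_k,\qquad G=\sum_jG_j.$$
Define the sequence $a$ by $uG=\sum_ka_k\lambda_k$. By (4), it is supported on the intervals $|k-k_j|\le M_j+1$. As $1\le M_j\le\sqrt{k_j}$, for large $C_0$ these intervals are disjoint, lie below $2k_j$, and meet $A$ only at $k_j$. Still by (4), $|a_k|\le C$ and $a_{k_j}\ge2$. Evaluating at $u=0$ gives $\sum_ka_k=0$. Moreover
$$\sum_{k\in A}a_k\ge2m,\qquad\|a\|_1\le C\sum_jM_j\le C\sqrt n.\tag{15}$$

We need an almost orthogonality property. Let each $\Psi_j$ be a combination of the $\lambda_k$ with $k\le2k_j$, and let $\beta\in\{\frac12,\frac32\}$. By (4), $\|u^2\Psi_j\|_2\le Ck_j^2\|\Psi_j\|_2$. Hölder's inequality then gives $\|u^\beta\Psi_j\|_2\le Ck_j^\beta\|\Psi_j\|_2$. Hence, for $j\le l$,
$$\Big|\int u^\beta\Psi_j\Psi_l\Big|\le C\Big(\frac{k_j}{k_l}\Big)^{\beta/2}\big(k_j^{\beta/2}\|\Psi_j\|_2\big)\big(k_l^{\beta/2}\|\Psi_l\|_2\big).$$
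By lacunarity,
$$\int u^\beta\Big(\sum_j\Psi_j\Big)^2\le C\sum_jk_j^\beta\|\Psi_j\|_2^2.\tag{16}$$

We have $\|G_j\|_2^2\le CM_j/k_j^2$. By (4), the coefficient of $\lambda_k$ in $(uG_j)'$ is
$$\tfrac12\big(kz^j_{k-1}+z_k^j-(k+1)z_{k+1}^j\big).$$
It is $O(1/M_j)$, because $|z^j_{k-1}-z^j_{k+1}|\le2/(k_jM_j)$. So $\|(uG_j)'\|_2^2\le C/M_j$. The Fourier transform of $p_a$ is $uG(u)$ at $u=t^2/2$. Plancherel's formula and (16) give
$$\int p_a^2\le C\int u^{3/2}G^2\le\frac{Cm}{\sqrt S},\qquad\int x^2p_a^2\le C\int u^{1/2}\big((uG)'\big)^2\le Cm\sqrt S.\tag{17}$$

Mix the geometric laws whose Gaussian densities have variance $S/t^2$, with $t$ uniform on $(0,1)$. This gives a law $\mu_0$ with
$$p_{\mu_0}(x)=\int_0^1\frac t{\sqrt{2\pi S}}\,e^{-t^2x^2/(2S)}\,dt\ge\frac c{\sqrt S\,(1+x^2/S)}.$$
Let $\epsilon=c_1/\sqrt{nm}$. If $c_1$ is small, then $\epsilon\|a\|_1\le\frac12$ by (15), and
$$\mu_\pm=(1-\epsilon\|a\|_1)\mu_0+\epsilon(|a|\pm a)$$
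are probabilities. By (17),
$$\chi^2(p_{\mu_+},p_{\mu_-})\le4\epsilon^2\int\frac{p_a^2}{p_{\mu_0}}\le C\epsilon^2m\le\frac1{4n}.$$
Since $\mu_+(A)-\mu_-(A)\ge4\epsilon m$, Lemma 2.1 gives $r_n(\mathbf 1_A)\ge2c_1^2m/n$. ∎

## 6. Counting errors

Theorem 4.3 shows that the cost of estimating the probability of an overcount must grow with the brightness of the beam. We now find how fast, and interpolate between this case and that of a correct count.

**Theorem 6.1.** *Let $e_-\in\mathbb N$, $e_+\in\mathbb N\cup\{\infty\}$, and*
$$\ell(i,k)=\mathbf 1\{-e_-\le k-i\le e_+\},\qquad W=e_-+e_++1.$$
*For a twin beam with finite mean $N$, put $Q=\min\big(W,(1+N)^{1/3}\big)$. Then, for all $n$,*
$$R_n(\ell,b)\le C\min(1,Q/n).$$
*If the beam is thermal, then also*
$$R_n(\ell,b)\ge c\min(1,Q/n).$$

**Remarks:**

- For $W=1$, the estimator of $\mathbb P(I=K)$ is the empirical mean of $f_I(X)$. It is unbiased, with variance at most $20/n$ for every counter and every beam.
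- For $e_-=0$ and $e_+=\infty$, we have $1-\theta_\ell=\mathbb P(I>K)$. Its unbiased estimator is the empirical mean of $1-Xw_I(X)-\frac12f_I(X)$. With a thermal beam, a small accuracy $\epsilon$ takes of order $(1+N)^{1/3}/\epsilon^2$ pulses.
- Neither estimator uses the $b_k$, and neither has a parameter to tune.

The lower bound needs a perturbation that moves much mass across a threshold and little mass in the density of $X$.

**Lemma 6.2.** *Let $k_0$ and $M$ be integers with $8\le M\le k_0^{1/3}$. There is a sequence $a$ supported in $[k_0-M,k_0+M-1]$ such that*
$$|a_k|\le C,\qquad\sum_{k\ge k_0}a_k=M,\qquad\|p_a\|_1\le C.$$

*Proof.* Write $(\nabla z)_k=z_k-z_{k-1}$ and $D_k=y_k-y_{k+1}$, so that $p_{\nabla z}=\sum_kz_kD_k$. We first show that any sequence $z$ supported in $[1,2k_0]$ satisfies
$$\int x^2p_{\nabla z}^2\le C\sqrt{k_0}\,\|z\|_2\|\nabla z\|_2.\tag{18}$$
By (3), $2xp_{\nabla z}=p_{\tilde z}'$, where $\tilde z_k=z_k+z_{k-1}$. Let $G=\sum_k\tilde z_k\lambda_k$. Plancherel's formula and the Cauchy–Schwarz inequality give
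$$\int(p_{\tilde z}')^2=\frac{\sqrt2}\pi\int_0^\infty\sqrt u\,G^2\le C\|\tilde z\|_2\Big(\int_0^\infty uG^2\Big)^{1/2}.$$
By (4), $\int uG^2=\sum_k(k+1)(\tilde z_{k+1}-\tilde z_k)^2$. This proves (18).

Fix a smooth function $\phi$ supported in $(-\frac12,\frac12)$, with $\phi(t)=-t$ for $|t|\le\frac14$. Put
$$v_k=M^2\phi\Big(\frac{k-k_0}M\Big),\qquad z=\nabla v,\qquad a=\nabla z.$$
Then $|\nabla^rv|\le CM^{2-r}$ for $0\le r\le4$. The sequence $a$ is bounded and has the required support, and $\sum_{k\ge k_0}a_k=-z_{k_0-1}=M$.

Multiply the second identity in (3) by $x$ and use the first. For $k\ge1$, this gives
$$2x^2D_k=(k+1)(D_{k-1}+2D_k+D_{k+1})-y_{k-1}-y_{k+2}.$$
Summation by parts gives $\sum_kz_k(y_{k-1}+y_{k+2})=\sum_kv_k(D_{k-1}+D_{k+2})$. Hence $2(x^2-2k_0)p_a=p_{\nabla z^*}$, where
$$\begin{aligned}z_k^*={}&k_0(z_{k+1}-2z_k+z_{k-1})+(k+2-k_0)z_{k+1}\\&+2(k+1-k_0)z_k+(k-k_0)z_{k-1}-v_{k+1}-v_{k-2}.\end{aligned}$$
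This sequence has $O(M)$ nonzero terms. Since $M^3\le k_0$,
$$|z^*|\le C\Big(\frac{k_0}M+M^2\Big)\le\frac{Ck_0}M,\qquad|\nabla z^*|\le C\Big(\frac{k_0}{M^2}+M\Big)\le\frac{Ck_0}{M^2}.$$
Applying (18) to $z$ and to $z^*$, we obtain
$$\int\varrho\,p_a^2\le CM^2\sqrt{k_0},\qquad\text{where}\quad\varrho(x)=x^2\Big(1+\frac{M^4(x^2-2k_0)^2}{k_0^2}\Big).$$
The integral of $1/\varrho$ over $|x|\ge\sqrt{k_0}$ is at most $\pi/(M^2\sqrt{k_0})$. Over $\sqrt{k_0}/M\le|x|\le\sqrt{k_0}$, it is at most $2/(M^3\sqrt{k_0})$. By the Cauchy–Schwarz inequality, the integral of $|p_a|$ over $|x|\ge\sqrt{k_0}/M$ is at most $C$. By (6), the remaining interval contributes at most $C\|a\|_1/M\le C$. ∎

*Proof of Theorem 6.1.* **Upper bound.** The risk is at most $1/4$, so it is enough to bound it by $CQ/n$. Take
$$F_i=\sum_k\ell(i,k)f_k\ \text{ if }e_+<\infty,\qquad F_i=1-\sum_{k<i-e_-}f_k\ \text{ otherwise}.$$
In both cases $\mathbf T^*F_i=\ell(i,\cdot)$. By Lemma 3.2,
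$$|F_i|\le C\min\big(W,\,1+|xw_j|+|xw_{j'}|\big)$$
for two indices $j$ and $j'$ depending on $i$. We claim that, for all $j$ and $k$,
$$\int\min(W,|xw_j|)^2\,y_k\le C\min(W,\nu_k^{1/3}).\tag{19}$$
The upper bound then follows from (2) and Jensen's inequality.

By (10), $|xw_j|\le C$ unless $\nu_j/2\le x^2\le2\nu_j$, and in that case $|xw_j|\le C|x|\nu_j^{-1/6}$. So $|xw_j|\le C(1+|x|^{2/3})$ everywhere. By (5), the region $x^2>2\nu_k$ contributes at most $C$ to (19).

On $x^2\le2\nu_k$, the function $\min(W,|xw_j|)$ is at most $T=C\min(W,\nu_k^{1/3})$. There, by (10), the inequality $|xw_j|>t$ forces $|\nu_j-x^2|\le C\nu_k/t^2$. By (6), this has probability at most $C/t$ under $y_k$. So this region contributes at most $\int_0^T2t\,(C/t)\,dt\le CT$, which proves (19).

**Lower bound.** Consider first the counters that answer $K$ with probability $\frac12\pm\epsilon$, and $K+e_-+1$ otherwise. They have $\theta_\ell=\frac12\pm\epsilon$ and $\chi^2\le8\epsilon^2$. So $R_n(\ell,b)\ge c/n$, which settles the case $Q\le16$.

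Otherwise, let $M=\lfloor Q/2\rfloor$, so that $8\le M\le\min(W,N^{1/3})$. Let $R=\lfloor N/(2M)\rfloor$. For $0\le r<R$, put
$$k_r=\lceil N\rceil+2Mr,\qquad B_r=[k_r-M,\,k_r+M-1],\qquad i_r=k_r+e_-,\qquad i_r'=i_r+M.$$
The blocks $B_r$ are disjoint and lie in $[0,3N]$, where the thermal weights satisfy $b_k^2\ge c/N$. The readings $i_r$ and $i_r'$ are positive and all distinct. For $k\in B_r$, we have $\ell(i_r,k)=\mathbf 1_{k\ge k_r}$ and $\ell(i_r',k)=0$.

Let $a^r$ be the sequence of Lemma 6.2 centred at $k_r$. Define two counters, which answer $0$ outside the blocks and satisfy, for $k\in B_r$,
$$P_{i_r}^k=\frac12\pm\frac{\epsilon\,a_k^r}{Nb_k^2},\qquad P_{i_r'}^k=1-P_{i_r}^k.$$
These are probabilities if $\epsilon$ is below an absolute constant. The two figures of merit differ by $2\epsilon RM/N\ge\epsilon/2$.

At each of the readings $i_r$ and $i_r'$, the densities (1) satisfy
$$|p_+-p_-|=\frac{2\epsilon}N|p_{a^r}|,\qquad p_++p_-=\sum_{k\in B_r}b_k^2y_k\ge\frac cN|p_{a^r}|.$$
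They coincide at all other readings. Therefore
$$\chi^2(p_+,p_-)\le\frac{C\epsilon^2}N\sum_r\|p_{a^r}\|_1\le\frac{C\epsilon^2}M.$$
Take $\epsilon=c_1\min(1,\sqrt{M/n})$ with $c_1$ small, and apply Lemma 2.1. ∎

## Appendix A. Physical origin of the model

We recall the derivation of (1), following [7, 12]. A counter is described by positive operators $P_i$ that sum to the identity. If it is insensitive to phase, they are diagonal in the Fock basis, with entries $P_i^k$. The twin beam is the pure state $|s\rangle=\sum_kb_k|k\rangle\otimes|k\rangle$. Parametric down-conversion produces thermal weights.

A homodyne tomographer whose phase is uniform on the circle and then forgotten has the diagonal operator density $t_x=\sum_k\psi_k(x)^2|k\rangle\langle k|$. Born's rule gives $p(i,x)=\langle s|P_i\otimes t_x|s\rangle$, which is (1). If the tomographer were replaced by an ideal counter, the two readings would have the joint law $b_k^2P_i^k$. A figure of merit is an expectation under that law.

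## References

[1] L. M. Artiles, R. D. Gill and M. I. Guţă, An invitation to quantum tomography. *J. R. Stat. Soc. B* 67 (2005) 109–134.

[2] R. Askey and S. Wainger, Mean convergence of expansions in Laguerre and Hermite series. *Amer. J. Math.* 87 (1965) 695–708.

[3] S. Becker, N. Datta, L. Lami and C. Rouzé, Classical shadow tomography for continuous variables quantum systems. arXiv:2211.07578.

[4] C. Butucea, M. Guţă and L. Artiles, Minimax and adaptive estimation of the Wigner function in quantum homodyne tomography with noisy data. *Ann. Statist.* 35 (2007) 465–494.

[5] G. M. D'Ariano, C. Macchiavello and M. G. A. Paris, Detection of the density matrix through optical homodyne tomography without filtered back projection. *Phys. Rev. A* 50 (1994) 4298.

[6] G. M. D'Ariano, C. Macchiavello and N. Sterpi, Systematic and statistical errors in homodyne measurements of the density matrix. *Quantum Semiclass. Opt.* 9 (1997) 929.

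[7] G. M. D'Ariano, L. Maccone and P. Lo Presti, Quantum calibration of measurement instrumentation. *Phys. Rev. Lett.* 93 (2004) 250407.

[8] D. L. Donoho and R. C. Liu, Geometrizing rates of convergence, II. *Ann. Statist.* 19 (1991) 633–667.

[9] K. Esmeral and E. A. Maximenko, Radial Toeplitz operators on the Fock space and square-root-slowly oscillating sequences. arXiv:1505.07906.

[10] S. Gandhari, V. V. Albert, T. Gerrits, J. M. Taylor and M. J. Gullans, Precision bounds on continuous-variable state tomography using classical shadows. arXiv:2211.05149.

[11] L. Innocenti, S. Artini, D. A. Chisholm, S. Lorenzo, A. Ferraro, G. M. Palma, M. Paternostro and G. Lo Monaco, A general estimation framework for continuous-variable systems. arXiv:2607.19287.

[12] J. Kahn, Model selection for quantum homodyne tomography. arXiv:0712.2912.

[13] U. Leonhardt, M. Munroe, T. Kiss, Th. Richter and M. G. Raymer, Sampling of photon statistics and density matrix using homodyne detection. *Opt. Commun.* 127 (1996) 144–160.

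[14] B. Muckenhoupt, Mean convergence of Hermite and Laguerre series, II. *Trans. Amer. Math. Soc.* 147 (1970) 433–460.

[15] G. Szegő, *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
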